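# One Sinkhorn Iteration per Time Step Suffices for Wasserstein Gradient Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropic JKO scheme approximates a Wasserstein gradient flow by running Sinkhorn's algorithm at every time step. Its convergence theory assumes that this inner loop is solved exactly, although the loop is slow precisely when the regularization $\varepsilon$ is small compared with the step size $\tau$. Our first contribution is a proof that a single warm-started iteration per step suffices, provided that the new density is read off the half-iteration that conserves mass. For smooth positive solutions of Fokker–Planck and porous medium equations on the torus, the $L^1$ error is $O(\varepsilon/\tau+\tau^2/\varepsilon)$, plus an exponentially small term on a grid. Our second contribution shows that this is sharp in two ways. If $\varepsilon$ is of order $\tau^2$, the iterates converge to a damped wave system instead. If the density is read off the other half-iteration, convergence holds exactly when the number of iterations per step is much larger than $\tau/\varepsilon$. Half an iteration thus changes the threshold for the total number of iterations from $\varepsilon^{-1}$ to $\varepsilon^{-1/2}$.

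## 1. Introduction

### 1.1. Motivation

The nonlinear diffusion equation
$$\partial_t\rho=\Delta p(\rho)+\operatorname{div}(\rho\nabla v),\qquad p(r)=ru'(r)-u(r),\tag{1.1}$$
is the Wasserstein gradient flow of $F(\rho)=\int u(\rho)+v\rho$. It can be approximated by the implicit steps of Jordan, Kinderlehrer and Otto [15]. Peyré [19] made these steps computable by replacing the squared distance with
$$W_\varepsilon^2(\rho,\nu)=\min_{\gamma\in\Pi(\rho,\nu)}\iint|x-y|^2\gamma+\varepsilon\gamma\log\gamma ,$$
where $\Pi(\rho,\nu)$ is the set of transport plans. Each step is then solved by a Sinkhorn-type iteration [8, 19]. Carlier, Duval, Peyré and Schmitzer [7] proved that the exact minimizers converge to (1.1) if $\varepsilon|\log\varepsilon|=O(\tau^2)$, and observed that $\varepsilon=o(\tau)$ is necessary.

A computer stops the inner loop after finitely many iterations, and the condition $\varepsilon=o(\tau)$ makes this loop slow. For the heat equation, one iteration divides a constant error in the dual potential only by $1+\varepsilon/(2\tau)$. One therefore expects that many more than $\tau/\varepsilon$ iterations are needed at each step. This article shows that the expectation is right for one stopping rule and wrong for the other.

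### 1.2. Related Work

**Entropic JKO schemes.** Baradat, Hraivoronska and Santambrogio [3] proved that $\varepsilon=o(\tau)$ is also sufficient, and that taking $\varepsilon$ proportional to $\tau$ adds a linear diffusion. Baradat and Cherf [2] obtained the Wasserstein error bound $O(\sqrt{\varepsilon/\tau}+\sqrt\tau)$ under convexity assumptions, without requiring a smooth solution. Hraivoronska and Santambrogio [14] treated the unregularized scheme on a grid. All these results concern exact steps. Di Marino, Naldi and Villa [12] allow summable errors in the steps and prove convergence to a minimizer of the energy. We know of no earlier convergence result for the flow with a bounded number of Sinkhorn iterations per step.

**Sinkhorn's algorithm as an evolution.** For fixed marginals, Berman [5] identified the limit of Sinkhorn's iterates as $\varepsilon\to0$ with a parabolic Monge–Ampère equation; see also [11]. Methods that use one scaling iteration per outer step have been proposed for static transport problems [1, 20].

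**Methods.** Our starting inequality, Lemma 2.4, is a form of Csiszár's Pythagorean inequality for entropic projections [9]. We use it within the relative entropy method of Dafermos [10], in the spirit of its application to diffusive relaxation by Lattanzio and Tzavaras [17]. The wave equation at a critical step size has a linear precedent in the Du Fort–Frankel scheme [13]. Section 3.2 follows the monotone scheme principle of Barles and Souganidis [4].

### 1.3. Contribution

Our first contribution (Theorem 2.3) is the convergence, with a rate, of the algorithm that performs **one** Sinkhorn iteration per time step, throughout the range $\tau^2\ll\varepsilon\ll\tau$. This algorithm preserves mass and positivity. A step costs two kernel multiplications and one pointwise proximal map. The theorem covers the fully discrete algorithm, in every dimension and for every porous medium exponent. No bound on the iterates is assumed, and the energy need not be displacement convex.

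Our second contribution identifies the thresholds. At $\varepsilon\asymp\tau^2$ the lag of the dual potential acts as inertia, and the limit is a hyperbolic system (Theorem 3.1). If one performs $L$ iterations and outputs the result of the proximal map, the limit is a slowed, non-conservative version of (1.1) unless $L\varepsilon/\tau\to\infty$ (Theorem 3.3).

The setting is more restrictive than that of [7]. We work on the torus with a smooth potential, and we compare the iterates with smooth positive solutions. Arbitrary initial densities, including those with vacuum, are reached only after mollification (Corollary 2.10). Hard congestion is not treated.

### 1.4. Notation

Let $\mathbb T^n=\mathbb R^n/\mathbb Z^n$. The mesh size $h$ is either $0$ or the reciprocal of an integer. We put $\Lambda=\mathbb R^n$ if $h=0$ and $\Lambda=h\mathbb Z^n$ otherwise, and $X=\Lambda/\mathbb Z^n$. Functions on $X$ are identified with periodic functions on $\Lambda$. Unlabelled integrals, $L^p$ norms and measures $|E|$ of sets refer to the uniform probability on $X$.

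For positive functions, $\mathrm{KL}(\bar\rho|\rho)=\int\bar\rho\log(\bar\rho/\rho)-\bar\rho+\rho$. For probability measures, $\mathrm{KL}$ is the usual relative entropy. We write $\mu[f]=\int f\,d\mu$, $\mu[f;E]=\int_Ef\,d\mu$, and
$$\beta(t)=\max\{-1,\min\{t,1\}\},\qquad N(t)=t\beta(t),\qquad B(t)=\int_0^t\beta .$$

## 2. One Iteration per Time Step

### 2.1. Set-up

**Assumption 2.1 (Free Energy).** We have $v\in C^\infty(\mathbb T^n)$ and $u\in C^\infty((0,\infty))$. For some $m\ge1$ and $C>0$,
$$r^{m-1}/C\le p'(r)=ru''(r)\le Cr^{m-1}\qquad(r>0).$$
The initial density $\rho_0$ is smooth and positive.

This covers $u(r)=r\log r$ and $u(r)=r^m/(m-1)$. Define $\ell$ on the interval $I=u'((0,\infty))$ by $\ell(u'(r))=\log r$, so that $\ell'(u'(r))=1/p'(r)$. Then $\ell'$ is bounded on every half-line $[t_0,\infty)\subset I$, and for some $c>0$,
$$\ell'(t)\ge \frac{c}{1+t^+}\ \text{ on } I,\qquad e^{\ell(t)}\ge ct^{c}\ \text{ for large }t.\tag{2.1}$$

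**Assumption 2.2 (Parameters).** Set
$$\alpha=\frac{\varepsilon}{2\tau},\qquad\delta=\frac{2\tau^2}{\varepsilon},\qquad s=\sqrt{\varepsilon/2},\qquad\vartheta=e^{-9\varepsilon/h^2},$$
with $\vartheta=0$ if $h=0$. We assume that $h^2\le\varepsilon$ and that $\alpha,\delta\le A$ for a fixed $A$.

We will often use $\alpha\delta=\tau$, $s^2=\alpha\tau$ and $s=\alpha\sqrt\delta$.

Let $G$ be the probability measure on $\Lambda$ with density proportional to $e^{-|z|^2/\varepsilon}$, and let $Kf(x)=\int f(x+z)\,dG(z)$. For a positive function $\omega$, let $\nu=\operatorname{Prox}(\omega)$ be the unique positive solution of the pointwise equation
$$\alpha\log(\nu/\omega)+v+u'(\nu)=0 .$$
The generalized Sinkhorn algorithm of [7, Section 4.2] minimizes $\frac1{2\tau}W_\varepsilon^2(\rho,\cdot)+F$ by repeating
$$a\leftarrow\frac{\rho}{Kb},\qquad b\leftarrow\frac{\operatorname{Prox}(Ka)}{Ka}.\tag{2.2}$$
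At convergence the minimizer is $b\,Ka$. We perform (2.2) once per time step, keep $b$ for the next step, and evaluate $b\,Ka$ **before** updating $b$:
$$a^k=\frac{\rho^k}{Kb^k},\qquad\rho^{k+1}=b^kKa^k,\qquad\nu^{k+1}=\operatorname{Prox}(Ka^k),\qquad b^{k+1}=\frac{\nu^{k+1}}{Ka^k}.\tag{2.3}$$
We start from $\rho^0=\nu^0=\rho_0$ and $b^0=e^{-(v+u'(\rho_0))/\alpha}$. All iterates are positive and continuous on $X$.

For a potential $\varphi$, define probability measures $P_x^\varphi$ on $\Lambda$ and an operator $T_\varphi$ by
$$P^\varphi f(x)=P_x^\varphi[f]=\frac{K(fe^{-\varphi/\alpha})(x)}{Ke^{-\varphi/\alpha}(x)},\qquad T_\varphi\rho=e^{-\varphi/\alpha}K\Big(\frac{\rho}{Ke^{-\varphi/\alpha}}\Big).$$
Since $K$ is symmetric, $\int\rho\,P^\varphi f=\int f\,T_\varphi\rho$. In particular $T_\varphi$ preserves mass. With $\varphi^k=-\alpha\log b^k$, the scheme reads
$$\rho^{k+1}=T_{\varphi^k}\rho^k,\qquad\delta\,\frac{\varphi^{k+1}-\varphi^k}{\tau}=\log\frac{\rho^{k+1}}{\nu^{k+1}},\qquad\varphi^k=v+u'(\nu^k).\tag{2.4}$$
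For fixed $\bar\alpha,\bar\delta\ge0$ we compare it with
$$\partial_t\bar\rho=\operatorname{div}(\bar\rho\nabla\bar\varphi)+\frac{\bar\alpha}2\Delta\bar\rho,\qquad\bar\delta\,\partial_t\bar\varphi=\log\frac{\bar\rho}{\bar\nu},\qquad\bar\varphi=v+u'(\bar\nu).\tag{2.5}$$
A *smooth solution* is a $C^\infty$ solution on $[0,T]\times\mathbb T^n$ with $\bar\rho,\bar\nu>0$ and $\bar\rho(0)=\bar\nu(0)=\rho_0$. We write $\bar\rho_k=\bar\rho(k\tau)$, and likewise for $\bar\nu$ and $\bar\varphi$.

If $\bar\delta=0$, then (2.5) is (1.1) with the extra term $\frac{\bar\alpha}2\Delta\rho$. A unique smooth solution then exists for every $T$. Indeed, the maximum principle confines $\bar\rho$ between $e^{-t\|\Delta v\|_\infty}\min\rho_0$ and $e^{t\|\Delta v\|_\infty}\max\rho_0$, so the theory of uniformly parabolic equations applies [16].

**Theorem 2.3.** *Let $\bar\rho$ be the smooth solution of (2.5) with $\bar\delta=0$ and $\bar\alpha\ge0$. Under Assumptions 2.1 and 2.2 there are $C,\tau_0>0$, independent of $\varepsilon,\tau,h$, such that for $\tau\le\tau_0$,*
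$$\max_{k\tau\le T}\|\rho^k-\bar\rho_k\|_{L^1}\le C\big(|\alpha-\bar\alpha|+\delta+\vartheta\big).$$
*In particular, the distance to the solution of (1.1) is at most*
$$C\Big(\frac\varepsilon\tau+\frac{\tau^2}\varepsilon+e^{-9\varepsilon/h^2}\Big).$$

For instance, $\tau=h$ and $\varepsilon=h^{3/2}$ give the error $O(\sqrt h)$.

The estimates of Sections 2.2 and 2.3 hold for any fixed smooth solution of (2.5), including the case $\bar\delta>0$. Positive constants $c,C$ may depend on this solution and on $n,T,A,u,v$, but never on $\varepsilon,\tau,h,k$. The step $\tau$ is always taken small enough.

### 2.2. Preliminary Results

The first lemma is exact and requires no smoothness.

**Lemma 2.4 (Entropy Inequality).** *Let $\rho,\bar\rho>0$ and $\varphi,\bar\varphi,g$ be continuous functions on $X$, and put $\mathcal J(\psi)=\int\bar\rho(x)\,\mathrm{KL}(P_x^{\bar\varphi}|P_x^\psi)\,dx$. Then*
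$$\mathcal J(\varphi+\alpha g)-\mathcal J(\varphi)=\int\bar\rho\,\big(P^{\bar\varphi}g+\log P^\varphi e^{-g}\big)\ge\int\bar\rho\,(P^{\bar\varphi}-P^\varphi)g.\tag{2.6}$$
*Moreover, with $\rho'=T_\varphi\rho$ and $\hat\rho=T_{\bar\varphi}\bar\rho$,*
$$\mathrm{KL}(\hat\rho|\rho')+\mathcal J\big(\varphi+\alpha\log(\rho'/\hat\rho)\big)\le\mathrm{KL}(\bar\rho|\rho)+\mathcal J(\varphi).\tag{2.7}$$

*Proof.* The density of $P_x^{\varphi+\alpha g}$ with respect to $P_x^\varphi$ is $e^{-g}/P^\varphi_x[e^{-g}]$. This gives the identity in (2.6), and Jensen's inequality gives the rest.

Now take $g=\log(\rho'/\hat\rho)$ and put $\omega=P^\varphi(\hat\rho/\rho')$. Then $\int\rho\omega=\int\hat\rho=\int\bar\rho$, so $\log t\le t-1$ yields $\int\bar\rho\log(\rho\omega/\bar\rho)\le0$. Hence
$$\mathcal J(\varphi+\alpha g)-\mathcal J(\varphi)=\int\hat\rho\, g+\int\bar\rho\log\omega\le-\int\hat\rho\log\frac{\hat\rho}{\rho'}+\int\bar\rho\log\frac{\bar\rho}\rho .$$
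Conservation of mass turns this into (2.7). ∎

We have no maximum principle for (2.3). The following bound replaces it.

**Lemma 2.5 (Tightness of the Potentials).** *Let $q^k=u'(\nu^k)$. For all large $M$ and all $k$, we have $|\{q^k\ge2M\}|\le CM^{-c}$.*

*Proof.* Fix $k$ and let $M\ge\max q^0$ be large. For $0\le l\le k$ put $y_l=M+\alpha(k-l)$ and $z_l=q^l/y_l$. By (2.4),
$$z_l-z_{l-1}=\frac{\alpha}{y_l}\Big(\log\frac{\rho^l}{\nu^l}+z_{l-1}\Big).$$
The truncation of $z_l$ to $[1,2]$ can increase at step $l$ only where $z_l>1$ and $z_{l-1}<2$. There $\nu^l\ge cy_l^c$ by (2.1). Since $\log t+2\le3t$, the increase is at most $C\alpha y_l^{-1-c}\rho^l$.

On $\{q^k\ge2M\}$ the truncation rises from $1$ to $2$. As $\int\rho^l=\int\rho^0$, we obtain
$$|\{q^k\ge2M\}|\le C\sum_{i\ge0}\alpha(M+i\alpha)^{-1-c}\le CM^{-c}.\qquad∎$$

### 2.3. A Priori Estimates

#### 2.3.1. Dissipation

Here we fix a time index and omit it. Let $q=u'(\nu)$, $\bar q=u'(\bar\nu)$, and
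$$w=\varphi-\bar\varphi=q-\bar q,\qquad g=\log(\nu/\bar\nu)=\ell(\bar q+w)-\ell(\bar q).$$
Since $\bar q$ stays in a compact subset of $I$ and $\ell'>0$, the functions $w$ and $g$ have the same sign, and
$$c|\beta(w)|\le|\beta(g)|\le C|\beta(w)|,\qquad\beta(w)^2\le CN(g).\tag{2.8}$$
We write $\mu_x=P_x^{\bar\varphi}$ and denote its integration variable by $y=x+s\xi$. Define the soft minimum $w_*$ of $w$ and the density $f_x=dP_x^\varphi/d\mu_x$:
$$w_*(x)=-\alpha\log\mu_x[e^{-w/\alpha}],\qquad f_x(y)=e^{-(w(y)-w_*(x))/\alpha}.$$
Put $Q(x)=\mu_x[f_x\log f_x-f_x+1]$. Directly from the definition,
$$\mu_x(w\le M)\ge\tfrac12\quad\Longrightarrow\quad w_*(x)\le M+\alpha.\tag{2.9}$$

We now separate the singularity of $\ell$ at vacuum. Let $t_0=u'(\frac13\min\bar\nu)$, the minimum being over space and time. Let $\ell_1=\ell$ on $[t_0,\infty)$, and continue it affinely to the left with slope $\inf_{I\cap(-\infty,t_0]}\ell'>0$. Then $\ell_1$ is Lipschitz on $\mathbb R$ and $\ell_1'(t)\ge c/(1+t^+)$.

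The remainder $\ell_2=\ell-\ell_1$ is nondecreasing on $I$ and vanishes on $[t_0,\infty)$. Where $q<t_0$ we have $|\ell_2(q)|\le|g|$ and $|g|\ge\log3>1$. Thus
$$|\ell_2(q)|\le N(g).\tag{2.10}$$
Set $\Gamma(y,t)=\ell_1(\bar q(y)+t)-\ell_1(\bar q(y))$, so that $g=\Gamma(\cdot,w)+\ell_2(q)$. We have
$$|\Gamma(y,t)-\Gamma(x,t)|\le C|\beta(t)|\,|y-x|.\tag{2.11}$$
For small $|t|$ this follows from the smoothness of $\ell$, and for other $t$ from the Lipschitz bound on $\ell_1$. The *dissipation* is
$$D(x)=\mu_x\Big[(1-f_x)\big(\Gamma(y,w(y))-\Gamma(y,w_*(x))\big)\Big].$$
Both factors have the sign of $w(y)-w_*(x)$, so the integrand is nonnegative.

**Lemma 2.6.** *At every $x$,*
$$\alpha Q\le C(1+w_*^+)D,\qquad\beta(w_*)^2\le C\big(\mu_x[\beta(w)^2]+D\big).\tag{2.12}$$
*For $x,x'\in\Lambda$,*
$$w_*(x')-w_*(x)\le C\alpha\,(1+|x'-x|/s)^2\big(1+\sqrt{Q(x)}\big).\tag{2.13}$$
*If $|x'-x|\le2s$, the right side of (2.13) can be replaced by $C\alpha\sqrt{Q(x)}$.*

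*Proof.* Write $t=w(y)-w_*(x)$ and $f=e^{-t/\alpha}$. The lower bound on $\ell_1'$ gives
$$(1+w_*^+)D\ge c\,\mu_x\big[|1-f|\,|\min\{t,1\}|\big].$$
Distinguishing $t\le\alpha$ from $t>\alpha$, one checks that $f\log f-f+1\le|1-f|\,|\min\{t/\alpha,1\}|$. Since $\alpha\le A$, the first bound in (2.12) follows.

We also have $|1-f|\,|\min\{t,1\}|\ge c\beta(t)^2$ and $|\beta(w_*)|\le|\beta(w)|+|\beta(t)|$. This proves the second bound when $w_*\le1+A$. Otherwise (2.9) gives $\mu_x(w>1)>\frac12$, and the bound is immediate.

Let $\zeta=d\mu_{x'}/d\mu_x$. The Gaussian form of $G$ and Lemma A.1(i) give $|\log\zeta|\le C(1+|x'-x|/s)^2(1+|\xi|)$. By Jensen's inequality,
$$w_*(x')-w_*(x)=-\alpha\log\mu_x[f_x\zeta]\le\alpha\,\mu_x[f_x|\log\zeta|].$$
So (2.13) follows from Lemma A.1(iii).

If $|x'-x|\le2s$, then $\mu_x[\zeta^2]\le C$. Since $((1-f)^+)^2\le2(f\log f-f+1)$,
$$\mu_x[f_x\zeta]\ge1-\mu_x[(1-f_x)^+\zeta]\ge1-C\sqrt{Q(x)}.$$
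This proves the last claim when $Q(x)$ is below a small constant, and (2.13) proves it otherwise. ∎

The dissipation degenerates where $w_*$ is large. The next lemma shows that this region can be absorbed.

**Lemma 2.7 (Large Values).** *For every $\theta>0$ there are $M_\theta,\tau_\theta>0$ such that, for $\tau\le\tau_\theta$,*
$$\tau\int_{\{w_*>M_\theta\}}(1+w_*)\le\theta\int D.$$

*Proof.* Let $W=(1+w_*^+)^{1/2}$. If $|x'-x|\le2s$ and $W(x')>W(x)$, Lemma 2.6 gives
$$(W(x')-W(x))^2\le C\alpha^2Q(x)/W(x)^2\le C\alpha D(x).$$
Hence $\|W(\cdot+z)-W\|_{L^2}^2\le C\alpha\int D$ for $z\in\Lambda$ with $|z|\le2s$.

Let $s\le R<\frac12$. Because $h\le2s$, each $z\in\Lambda\cap[-R,R]^n$ is a sum of at most $CR/s$ such vectors. For these $z$,
$$\|W(\cdot+z)-W\|_{L^2}^2\le CR^2\tau^{-1}\int D.$$
The cube has measure at least $R^n$ in $X$. By (2.9), Lemma A.1(ii) and Lemma 2.5, there is $M=M(R)$ such that
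$$|\{w_*>M\}|\le C|\{w>M-A\}|\le R^n/2.$$
So for every $x$, at least half of the vectors $z$ in the cube satisfy $W(x+z)^2\le1+M$. If $w_*(x)>4M+3$, these $z$ also satisfy $W(x)^2\le4(W(x)-W(x+z))^2$. Averaging over $z$ and integrating over $x$ gives
$$\tau\int_{\{w_*>4M+3\}}W^2\le CR^2\int D.$$
Choose $R$ with $CR^2\le\theta$, and then $\tau_\theta$ so that $s\le R$. ∎

**Proposition 2.8 (Coercivity).** *If $\operatorname{Lip}\chi\le1$, then*
$$\int\bar\rho\,(P^{\bar\varphi}-P^\varphi)(g-\chi)\ge c\int D-C\tau\Big(\int N(g)+(\operatorname{Lip}\chi)^2\Big).$$

*Proof.* The measure $P_x^\varphi$ is $P_x^v$ reweighted by $e^{-q/\alpha}$, a decreasing function of $q$. Since $\ell_2$ is nondecreasing, Chebyshev's association inequality gives $P^\varphi\ell_2(q)\le P^v\ell_2(q)$. By Lemma A.2 and (2.10),
$$\int\bar\rho\,(P^{\bar\varphi}-P^\varphi)\ell_2(q)\ge\int(T_{\bar\varphi}\bar\rho-T_v\bar\rho)\,\ell_2(q)\ge-C\tau\int N(g).$$

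For the remaining part, put $\kappa=\operatorname{Lip}\chi$. We use $\mu_x[1-f_x]=0$, (2.11) and Lemma A.1(iii), followed by $s^2=\alpha\tau$ and (2.12):
$$\begin{aligned}\mu_x\big[(1-f_x)(\Gamma(\cdot,w)-\chi)\big]&\ge D-Cs\,(|\beta(w_*)|+\kappa)\sqrt Q\\&\ge\tfrac12D-C\tau(1+w_*^+)\big(\beta(w_*)^2+\kappa^2\big).\end{aligned}$$
Split the last term according to whether $w_*>M_\theta$. By Lemma 2.7, (2.12), Lemma A.1(ii) and (2.8), its integral is at most
$$C\theta\int D+C(1+M_\theta)\,\tau\Big(\int N(g)+\int D+\kappa^2\Big).$$
As $c\le\bar\rho\le C$, it suffices to choose first $\theta$ and then $\tau$ small. ∎

#### 2.3.2. One Step

Let $\mathcal J_k$ be the functional of Lemma 2.4 for $(\bar\rho_k,\bar\varphi_k)$. Define
$$H_k=\mathrm{KL}(\bar\rho_k|\rho^k),\qquad J_k=\mathcal J_k(\varphi^k),\qquad B_k=\delta\int B(\varphi^k-\bar\varphi_k),$$
and the consistency error
$$\eta=|\alpha-\bar\alpha|+|\delta-\bar\delta|+\tau+\vartheta.$$
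For smooth $w$, the quantity $J_k$ is approximately $\frac\delta2\int\bar\rho|\nabla w|^2$. It is a kinetic energy that records the part of the inner problem left unsolved.

From now on, $w,g,\mu_x,f_x,w_*,Q,D$ refer to time $k+1$. Put $\hat\rho=T_{\bar\varphi_k}\bar\rho_k$ and
$$\chi=\log\frac{\hat\rho}{\bar\nu_{k+1}},\qquad S=\frac1\alpha\int\bar\rho_{k+1}\,(P^{\bar\varphi_{k+1}}-P^{\bar\varphi_k})\,w.$$
Lemma A.2 and (2.5) give
$$\|\hat\rho-\bar\rho_{k+1}\|_{C^1}\le C\tau\eta,\qquad\|(T_{\bar\varphi_{k+1}}-T_{\bar\varphi_k})\bar\rho_{k+1}\|_\infty\le C\tau^2.\tag{2.14}$$
Consequently
$$\|\chi-\bar\delta\,\partial_t\bar\varphi((k+1)\tau)\|_{C^1}\le C\tau,\qquad|S|\le C\tau\delta\int|w|.\tag{2.15}$$

**Proposition 2.9.** *For $(k+1)\tau\le T$,*
$$\begin{aligned}H_{k+1}+J_{k+1}&+\int\bar\rho_{k+1}\,\mu_x[(1-f_x)(g-\chi)]\\&\le(1+C\tau)(H_k+J_k)+S+C\tau\Big(H_{k+1}+\int N(g)+\eta^2+\bar\delta\tau\Big),\end{aligned}\tag{2.16}$$
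$$B_{k+1}+c\tau\int N(g)\le B_k+C\tau(H_{k+1}+\eta^2).\tag{2.17}$$

*Proof.* Let $\sigma=\log(\rho^{k+1}/\bar\rho_{k+1})$, so that $H_{k+1}=\int\bar\rho_{k+1}(e^\sigma-1-\sigma)\ge c\int N(\sigma)$. By (2.4),
$$\psi:=\varphi^k+\alpha\log(\rho^{k+1}/\hat\rho)=\varphi^{k+1}+\alpha(g-\chi).$$
Inequality (2.7) reads
$$\mathrm{KL}(\hat\rho|\rho^{k+1})+\mathcal J_k(\psi)\le H_k+J_k.$$
We move both terms on the left to time $k+1$. By convexity of $\mathrm{KL}$ in its first argument and (2.14),
$$H_{k+1}-\mathrm{KL}(\hat\rho|\rho^{k+1})\le C\tau\eta\int|\sigma|\le C\tau(\eta^2+H_{k+1}).$$
Next, $\log(dP_x^{\bar\varphi_{k+1}}/dP_x^\psi)$ equals $w/\alpha+g-\chi$ up to a constant depending on $x$. Therefore
$$\begin{aligned}\mathrm{KL}(P_x^{\bar\varphi_{k+1}}|P_x^\psi)={}&\mathrm{KL}(P_x^{\bar\varphi_k}|P_x^\psi)-\mathrm{KL}(P_x^{\bar\varphi_k}|P_x^{\bar\varphi_{k+1}})\\&+(P_x^{\bar\varphi_{k+1}}-P_x^{\bar\varphi_k})[w/\alpha+g-\chi].\end{aligned}$$
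We drop the negative term and integrate against $\bar\rho_{k+1}$. We use $\bar\rho_{k+1}\le(1+C\tau)\bar\rho_k$, (2.14), (2.15) and $\tau|g|\le\tau^2+N(g)$ to obtain
$$\mathcal J_{k+1}(\psi)\le(1+C\tau)\mathcal J_k(\psi)+S+C\tau\Big(\int N(g)+\tau^2+\bar\delta\tau\Big).$$
Finally, (2.6) bounds $\mathcal J_{k+1}(\psi)$ from below by $J_{k+1}+\int\bar\rho_{k+1}\mu_x[(1-f_x)(g-\chi)]$. Combining these estimates gives (2.16).

By (2.4) and (2.5), the increment of $\varphi-\bar\varphi$ from $k$ to $k+1$ is $\alpha(\sigma-g+O(\eta))$. Since $B$ is convex and $\alpha\delta=\tau$,
$$B_{k+1}-B_k\le\tau\int\beta(w)\,\big(\sigma-g+O(\eta)\big).$$
By (2.8), $\beta(w)g\ge cN(g)$ and $\beta(w)^2\le CN(g)$. For every $\theta>0$ we also have
$$|\beta(w)|(|\sigma|+\eta)\le\theta\beta(w)^2+C_\theta(N(\sigma)+\eta^2).$$
Taking $\theta$ small proves (2.17). ∎

### 2.4. Convergence to the Nonlinear Diffusion PDE

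*Proof of Theorem 2.3.* Since $\bar\delta=0$, (2.15) gives $\operatorname{Lip}\chi\le C\tau$. Together with $|w|\le B(w)+|\beta(w)|$ and (2.8), it also gives
$$|S|\le C\tau\Big(B_{k+1}+\delta^2+\int N(g)\Big).$$
Insert this bound and Proposition 2.8 into (2.16). Then add $C_0$ times (2.17), with $C_0$ so large that the terms $\tau\int N(g)$ are absorbed. The quantity
$$E_k=H_k+J_k+C_0B_k$$
satisfies
$$E_{k+1}\le E_k+C\tau(E_k+E_{k+1}+\eta^2),\qquad E_0=0.$$
Gronwall's lemma gives $H_k\le E_k\le C\eta^2$ for $k\tau\le T$. We conclude with $\|\rho-\bar\rho\|_{L^1}^2\le2\,\mathrm{KL}(\bar\rho|\rho)\int(\rho+\bar\rho)$ and $\tau\le A\delta$. ∎

By Kato's inequality, the $L^1$ distance between two smooth solutions of (1.1) does not increase. The solution map therefore extends to all probability densities, which defines the usual $L^1$ solution. Below, grid functions are extended as constants on their cells.

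**Corollary 2.10 (Arbitrary Initial Densities).** *Let $\rho$ be the $L^1$ solution of (1.1) starting from any probability density $\rho_0$. Start (2.3) from the mollification $e^{r\Delta}\rho_0$, where $r>0$. For $\tau\le\tau_0(r)$,*
$$\max_{k\tau\le T}\|\rho^k-\rho(k\tau)\|_{L^1(\mathbb T^n)}\le\|e^{r\Delta}\rho_0-\rho_0\|_{L^1(\mathbb T^n)}+C_r(\alpha+\delta+\vartheta).$$
*Thus the scheme converges whenever $\alpha,\delta,\vartheta\to0$ and $r\to0$ slowly enough.*

*Proof.* Combine Theorem 2.3 with the $L^1$ contraction. The extension to cells costs $C_rh$, and $h\le\sqrt\varepsilon\le C\alpha$. ∎

## 3. Sharpness of the Iteration Count

Throughout this section we consider sequences of parameters that satisfy Assumption 2.2, with $\tau\to0$ and $\vartheta\to0$.

### 3.1. Convergence to a Damped Wave System

Let $\bar\alpha=0$ and $\bar\delta>0$. In the unknowns $r=\log\bar\rho$, $V=\nabla\bar\varphi$ and $\bar\varphi$, system (2.5) becomes
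$$\begin{aligned}\partial_tr&=V\cdot\nabla r+\operatorname{div}V,\\\bar\delta\,\partial_tV&=\nabla r-\ell'(\bar\varphi-v)(V-\nabla v),\\\bar\delta\,\partial_t\bar\varphi&=r-\ell(\bar\varphi-v).\end{aligned}$$
This system is symmetric hyperbolic, so smooth data have a unique smooth solution for a short time [18, Chapter 2]. The difference $V-\nabla\bar\varphi$ solves a homogeneous linear ODE and stays zero. Hence (2.5) has a smooth solution for some $T>0$. For the heat equation, its linearization at a constant density is the telegraph equation $\bar\delta\,\partial_t^2\rho+\partial_t\rho=\Delta\rho$.

**Theorem 3.1.** *Suppose that $2\tau^2/\varepsilon\to\bar\delta>0$. Let $\bar\rho$ be a smooth solution of (2.5) on $[0,T]$ with this $\bar\delta$ and with $\bar\alpha=0$. Then*
$$\max_{k\tau\le T}\|\rho^k-\bar\rho_k\|_{L^1}\to0.$$

*Proof.* Now $\alpha$, $s$ and $\tau$ are comparable, and $\eta\to0$. We argue as for Theorem 2.3, but apply Proposition 2.8 with $0$ in place of $\chi$. This gives
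$$E_{k+1}+c\int D\le E_k+C\tau(E_k+E_{k+1}+\eta)+\mathcal R,\tag{3.1}$$
where $\mathcal R=S+\int\bar\rho_{k+1}\mu_x[(1-f_x)\chi]$. The two terms of $\mathcal R$ cancel to first order, as we now show.

Let $\hat\chi=(\bar\varphi_{k+1}-\bar\varphi_k)/\alpha$. It is bounded in $C^1$, and $\operatorname{Lip}(\chi-\hat\chi)\le C\eta$ by (2.15). The density of $P_x^{\bar\varphi_k}$ with respect to $\mu_x$ is $\zeta_x=e^{\hat\chi}/\mu_x[e^{\hat\chi}]$. Put
$$\Theta_x=f_x-1-\log f_x\ge0,\qquad j(x)=\mu_x[\Theta_x],\qquad Z_x=\chi-\zeta_x.$$
Then $J_{k+1}=\int\bar\rho_{k+1}j$. Since $(w-w_*(x))/\alpha=\Theta_x+1-f_x$, and $1-\zeta_x$ and $1-f_x$ have mean zero under $\mu_x$,
$$\mathcal R=\int\bar\rho_{k+1}\,\mu_x\Big[(1-\zeta_x)\Theta_x+(1-f_x)\big(Z_x(y)-Z_x(x)\big)\Big].$$
We have $|1-\zeta_x|\le Cs(1+|\xi|)$. The gradient $\nabla Z_x=\nabla(\chi-\hat\chi)+(1-\zeta_x)\nabla\hat\chi$ is bounded. For $M\ge1$, it is at most $CM\eta$ where $|\xi|\le M$. Therefore
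$$\mathcal R\le C\tau(MJ_{k+1}+M^2\eta)+C\tau\int\mu_x\Big[|\xi|\big(1+f_x+(-\log f_x)^+\big);|\xi|>M\Big].\tag{3.2}$$
Let $\epsilon_M$ denote quantities of the form $Ce^{-cM^2}$. By Lemma A.1(ii), the term $1$ in the last integral contributes $\tau\epsilon_M$. We estimate the other two terms.

*The term $f_x$.* The inequalities $ft\le(f\log f-f+1)+e^t-1$, with $t=|\xi|^2/8$, and $f\le2(f-1-\log f)+2$ give
$$\mu_x[f_x|\xi|^2;|\xi|>M]\le8Q+\epsilon_M,\qquad\mu_x[f_x;|\xi|>M]\le\min\{1,2j+\epsilon_M\}.$$
For $\theta\in(0,1)$, use $|\xi|\le\theta|\xi|^2/(1+w_*^+)+(1+w_*^+)/\theta$. We control the first summand by (2.12), and the second by Lemma 2.7 with parameter $\theta^2$. This yields
$$\tau\int\mu_x[f_x|\xi|;|\xi|>M]\le C\theta\int D+C_\theta\tau(J_{k+1}+\epsilon_M).$$

*The term $(-\log f_x)^+$.* For $z\in\Lambda$ with $|z|\le s$, inequality (2.13) with $x'=y-z$ gives
$$(-\log f_x(y))^+\le(-\log f_{y-z}(y))^++C(1+|\xi|)^2\big(1+\sqrt{Q(x)}\big).$$
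Let $U(y)$ be the average of the first term on the right over $z$, distributed according to $G$ conditioned on $|z|\le s$. This event has probability at least $c$. Translation invariance, Lemma A.1(i) and $(-\log f_x)^+\le1+\Theta_x$ show that $\int U\le C(1+J_{k+1})$.

Moreover $\sqrt Q\le Q/(1+w_*^+)+1+w_*^+$. So (2.12) and Lemma 2.7 give $\tau\int\sqrt Q\le C(\tau+\int D)$. By Lemma A.1(ii),
$$\tau\int\mu_x\big[|\xi|(-\log f_x)^+;|\xi|>M\big]\le\epsilon_M\Big(\tau+\tau J_{k+1}+\int D\Big).$$

Fix $\theta$ small. For all large $M$, the multiples of $\int D$ are absorbed by the left side of (3.1), and
$$E_{k+1}\le E_k+CM\tau(E_k+E_{k+1})+C\tau\big(M^2\eta+e^{-cM^2}\big).$$
For fixed $M$, Gronwall's lemma gives $\limsup\max_{k\tau\le T}E_k\le Ce^{CM-cM^2}$. Letting $M\to\infty$ completes the proof. ∎

**Corollary 3.2.** *Suppose that $\rho_0$ is neither constant nor stationary for (1.1). Along the sequences considered in this section, (2.3) converges to the solution of (1.1) in $L^1$, uniformly on $[0,T]$, if and only if*
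$$\varepsilon/\tau\to0\quad\text{and}\quad\tau^2/\varepsilon\to0.$$

*Proof.* Sufficiency is Theorem 2.3. If the condition fails, pass to a subsequence with $(\alpha,\delta)\to(\bar\alpha,\bar\delta)\ne(0,0)$. Since $\alpha\delta=\tau$, one of the two limits is zero.

If $\bar\alpha>0$, Theorem 2.3 identifies the limit. Its initial time derivative differs from that of (1.1) by $\frac{\bar\alpha}2\Delta\rho_0\not\equiv0$.

If $\bar\delta>0$, Theorem 3.1 identifies the limit for short times. Both evolutions have the same initial derivative $\dot\rho$. However, $\partial_t\bar\varphi(0)$ equals $0$ for the wave system and $u''(\rho_0)\dot\rho$ for (1.1). The second time derivatives of the densities thus differ by $\operatorname{div}(\rho_0\nabla(u''(\rho_0)\dot\rho))$. This vanishes only if $u''(\rho_0)\dot\rho$ is constant. As $\dot\rho$ has mean zero and $u''>0$, that forces $\dot\rho=0$. ∎

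### 3.2. Stopping after the Proximal Map

We now take the new density to be the last output of $\operatorname{Prox}$, as in [19], while keeping the warm start. Given $\nu^k$, we run $L\ge1$ iterations of (2.2) with $\rho=\nu^k$, starting from $b=e^{-(v+u'(\nu^k))/\alpha}$. We then set $\nu^{k+1}=b\,Ka$ **after** the last update of $b$. We start from $\nu^0=\rho_0$. For $L=1$, this amounts to replacing $b^k$ by $b^{k+1}$ in the formula for $\rho^{k+1}$ in (2.3).

**Theorem 3.3.** *Suppose that $\alpha\to0$ and $L\alpha\to\lambda\in[0,\infty]$. Let $\bar\rho$ be a smooth positive solution on $[0,T]$ of*
$$\partial_t\bar\rho=\big(1-e^{-\lambda/p'(\bar\rho)}\big)\big(\Delta p(\bar\rho)+\operatorname{div}(\bar\rho\nabla v)\big),\qquad\bar\rho(0)=\rho_0.\tag{3.3}$$
*Then $\max_{k\tau\le T}\|\nu^k-\bar\rho_k\|_\infty\to0$.*

*Consequently, if $\alpha\to0$ and $\rho_0$ is not stationary, this scheme converges to (1.1) if and only if $L\varepsilon/\tau\to\infty$.*

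*Proof.* One iteration with first marginal $\nu$ maps a potential $\psi$ to the solution $\psi'$ of
$$\psi'+\alpha\ell(\psi'-v)=\mathcal N(\nu,\psi),$$
where
$$\mathcal N(\nu,\psi)=\alpha\log K\Big(\frac{\nu}{Ke^{-\psi/\alpha}}\Big)=\psi+\alpha\log T_\psi\nu .$$
The map $\mathcal N$ is nondecreasing in both arguments, and the left side of the equation increases with $\psi'$. Hence the full step $\mathcal M:v+u'(\nu^k)\mapsto v+u'(\nu^{k+1})$ preserves order.

Let $\varphi$ range over a bounded set of $C^\infty(\mathbb T^n)$, with $\varphi-v$ valued in a fixed compact subset of $I$. Put
$$\nu=e^{\ell(\varphi-v)},\qquad\varpi=p'(\nu),\qquad Y=\frac{\operatorname{div}(\nu\nabla\varphi)}\nu,\qquad c_l=\varpi Y\big(1-(1+\alpha/\varpi)^{-l}\big).$$
Then $c_0=0$ and $(1+\alpha/\varpi)c_{l+1}=c_l+\alpha Y$. The $c_l$ are bounded in $C^\infty$ uniformly in $l$ and $\alpha$, because each derivative of $(1+\alpha/\varpi)^{-l}$ is bounded by a polynomial in $l\alpha$ times $e^{-cl\alpha}$.

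For a constant $|\gamma|\le1$, set $\psi_l=\varphi+\tau(c_l+\gamma)$. Lemma A.2 and $\ell'(\varphi-v)=1/\varpi$ give, uniformly in $l$,
$$\psi_{l+1}+\alpha\ell(\psi_{l+1}-v)-\mathcal N(\nu,\psi_l)=\alpha\tau\big(\gamma/\varpi+O(\alpha+\tau+\vartheta)\big).$$
For $\gamma=\pm C(\alpha+\tau+\vartheta)$ with $C$ large, this has the sign of $\gamma$. By induction, the $l$-th inner iterate lies between the two corresponding functions $\psi_l$. Taking $l=L$ gives, uniformly over the set considered,
$$\mathcal M\varphi=\varphi+\tau\mathcal A[\varphi]+o(\tau),\qquad\mathcal A[\varphi]=\varpi Y(1-e^{-\lambda/\varpi}).$$

Equation (3.3) says that $\bar\varphi=v+u'(\bar\rho)$ solves $\partial_t\bar\varphi=\mathcal A[\bar\varphi]$. Let $d_k=\|v+u'(\nu^k)-\bar\varphi_k\|_\infty$. While $d_k$ stays below a fixed small constant, the next potential lies between $\mathcal M(\bar\varphi_k-d_k)$ and $\mathcal M(\bar\varphi_k+d_k)$. Since $|\mathcal A[\bar\varphi_k\pm d_k]-\mathcal A[\bar\varphi_k]|\le Cd_k$,
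$$d_{k+1}\le(1+C\tau)d_k+o(\tau).$$
With $d_0=0$, this proves the convergence.

For $\lambda=\infty$, (3.3) is (1.1). If $L\alpha\not\to\infty$, pass to a subsequence with finite limit $\lambda$. Then (3.3) has a smooth solution for short times: it is constant in time if $\lambda=0$, and the equation is quasilinear parabolic if $\lambda>0$ [16]. Its initial derivative differs from that of (1.1) unless $\rho_0$ is stationary. ∎

## Conclusion

To reach time $T$, the scheme of Section 3.2 performs $LT/\tau=2T\,L\alpha/\varepsilon$ Sinkhorn iterations. It converges to the gradient flow exactly when this number is much larger than $\varepsilon^{-1}$. The scheme (2.3) performs $T/\tau=T\sqrt{2/(\delta\varepsilon)}$ iterations. Within the same range of parameters, it converges exactly when this number is much larger than $\varepsilon^{-1/2}$.

The reason for the difference is that (2.3) keeps the residual $\log(\rho^k/\nu^k)$ of the unfinished inner problem and corrects it at later steps, whereas the other rule discards it. It remains open whether a single iteration also suffices for compactly supported data without mollification, and for hard congestion.

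## Appendix A. Useful Results

Let $\mathbb E$ denote expectation over $\xi=z/s$, where $z$ has law $G$. The law of $\xi$ is proportional to $e^{-|\xi|^2/2}$, on $\mathbb R^n$ or on a lattice of spacing $h/s\le\sqrt2$. In particular $\mathbb Ee^{|\xi|^2/3}\le C$.

**Lemma A.1 (Kernel Bounds).** *Let $\operatorname{Lip}\varphi\le C$, and write $y=x+s\xi$ and $\mu_x=P_x^\varphi$.*

*(i) The density of $\mu_x$ with respect to the law of $x+z$ lies between $ce^{-C|\xi|}$ and $Ce^{C|\xi|}$.*

*(ii) We have $\mu_x[e^{|\xi|^2/4}]\le C$. For $U\ge0$ on $X$ and $M\ge0$,*
$$\int\mu_x\big[(1+|\xi|)U(y);|\xi|\ge M\big]\,dx\le Ce^{-cM^2}\int U.$$

*(iii) Every probability density $f$ with respect to $\mu_x$ satisfies*
$$\mu_x[(1+|\xi|)\,|f-1|]\le C\,\mu_x[f\log f]^{1/2}.$$

*Proof.* Part (i) follows from $|\varphi(y)-\varphi(x)|/\alpha\le C\sqrt\delta\,|\xi|$. Part (ii) follows from (i), the Gaussian moment bound and translation invariance.

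For (iii) we use the weighted Pinsker inequality of Bolley and Villani [6, Theorem 2.1]. It states that for every probability $\mu$, probability density $f$ and weight $\omega\ge0$,
$$\mu[\omega|f-1|]^2\le2\big(1+\log\mu[e^{\omega^2}]\big)\,\mu[f\log f].$$
Take $\omega=(1+|\xi|)/3$ and apply (ii). ∎

For smooth $\rho$ and $\varphi$, the formula for $T_\varphi\rho$ defines a smooth function on all of $\mathbb T^n$, even when $h>0$.

**Lemma A.2 (Consistency).** *Uniformly for $\rho,\varphi$ in bounded subsets of $C^\infty(\mathbb T^n)$,*
$$\Big\|T_\varphi\rho-\rho-\tau\Big(\operatorname{div}(\rho\nabla\varphi)+\frac\alpha2\Delta\rho\Big)\Big\|_{C^1}\le C\tau(\tau+\vartheta).$$
*If $\varphi$ depends smoothly on $t\in[0,T]$ and $\rho$ is held fixed, then $\|\partial_tT_{\varphi(t)}\rho\|_\infty\le C\tau$.*

*Proof.* Freeze the law of $\xi$, and regard $s$ and $d$ as independent bounded real variables. Define
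$$\Phi(x,\xi)=\int_0^1\xi\cdot\nabla\varphi(x+rs\xi)\,dr,\qquad Z(x)=\mathbb Ee^{-d\Phi(x,\xi)},$$
$$\mathcal F(s,d,x)=\mathbb E\Big[\frac{\rho(x+s\xi)\,e^{d\Phi(x,\xi)}}{Z(x+s\xi)}\Big].$$
At $s=\sqrt{\varepsilon/2}$ and $d=\sqrt\delta$ we have $\mathcal F=T_\varphi\rho$ and $sd=\tau$. The Gaussian moment bound shows that each derivative of $\mathcal F$ is uniformly bounded.

By symmetry of $\xi$, the function $\mathcal F$ is invariant under $(s,d)\mapsto(-s,-d)$, and $\mathcal F(0,d,\cdot)=\rho$. Also $\mathcal F(s,0,x)=\mathbb E\rho(x+s\xi)$. Thus $\partial_t\mathcal F$ vanishes when $s=0$ and when $d=0$. It is therefore $O(|sd|)$, which proves the second claim.

Let $\Psi(\zeta)=\log\mathbb Ee^{\zeta\cdot\xi}$. Under the tilt $e^{\zeta\cdot\xi}$, the vector $\xi$ has mean $\nabla\Psi(\zeta)$ and covariance $\nabla^2\Psi(\zeta)$. Differentiating at $s=0$, with $\zeta=d\nabla\varphi$, gives
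$$\partial_s\mathcal F(0,d,\cdot)=\nabla\Psi(\zeta)\cdot\nabla\rho+d\rho\,\nabla^2\Psi(\zeta):\nabla^2\varphi=\operatorname{div}\big(\rho\,\nabla\Psi(d\nabla\varphi)\big).$$
Taylor's formula in $s$ then yields
$$\mathcal F=\rho+s\operatorname{div}\big(\rho\,\nabla\Psi(d\nabla\varphi)\big)+s^2\,\Xi(s,d,\cdot).$$
The function $\Xi$ has uniformly bounded derivatives and is invariant under $(s,d)\mapsto(-s,-d)$. Hence $\Xi=\frac12\mathbb E[\xi_1^2]\Delta\rho+O(s^2+d^2)$ in $C^1$.

We now return to the actual values of $s$ and $d$. If $h=0$, then $\Psi(\zeta)=|\zeta|^2/2$. If $h>0$, Poisson summation gives
$$\Psi(\zeta)=\frac{|\zeta|^2}2+\sum_{i=1}^n\log\sum_{l\in\mathbb Z}e^{-\pi^2l^2\varepsilon/h^2}\cos\frac{2\pi ls\zeta_i}h+\text{const}.$$
Since $\pi^2>9$ and $h^2\le\varepsilon$, we have $\nabla^2\Psi=\mathrm{Id}+O(\vartheta)$ and $\nabla^3\Psi=O(\vartheta)$. Moreover $\nabla\Psi(0)=0$.

In $C^1$, the term of first order is therefore $\tau\operatorname{div}(\rho\nabla\varphi)+O(\tau\vartheta)$. The term of second order is $\frac{\alpha\tau}2\Delta\rho+O(\tau\vartheta+\tau^2)$, because $s^2(s^2+d^2)=(\alpha^2+1)\tau^2$. ∎
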